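# A Polynomial-Time Method to Find Optimal Ellipsoids under Inclusion Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the problem of finding the smallest ellipsoids, with unknown centers and shapes, that given affine maps send into one another. Its best-known instance is the minimum-volume invariant ellipsoid of a switched affine system, or of a linear system with polytopic disturbances. The exact formulation is a bilinear matrix inequality with one multiplier per inclusion. We prove that it has a hidden convexity: a geometric mean of non-concentric ellipsoids preserves all the inclusions, and the optimal log-volume is a convex function of the logarithms of the multipliers. Under mild nondegeneracy assumptions, every local optimum is therefore global, the optimum is unique, and it can be approximated within a factor $1+\varepsilon$ in time polynomial in the input size and $\log(1/\varepsilon)$. We also extend John's contact-point theorem from enclosing ellipsoids to invariant ones. When the controller is unknown as well, the problem becomes NP-hard.

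## 1. Introduction

Many certificates in control consist of ellipsoids and of inclusions between their affine images. An invariant ellipsoid is mapped into itself by every mode of a system. In a reachability tube, a mode-dependent invariant set, or an abstraction with ellipsoidal cells, the ellipsoids are mapped into one another along the edges of a graph.

Calbert, Egidio and Jungers (2022) showed that *checking* one inclusion between non-concentric ellipsoids amounts to maximizing a concave function of a multiplier in $[0,1]$. They used this to scale a level set of a given Lyapunov function until it is invariant under polytopic disturbances. In applications, however, the ellipsoids must first be *found*. Each multiplier then multiplies an unknown matrix, and one obtains a bilinear matrix inequality (BMI). Its feasible set is not convex, and gridding the multipliers takes time exponential in their number.

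We solve this BMI globally. Our contributions are the following:

- We show that the solutions of a system of inclusions are closed under a geometric mean that moves centers and shapes together. The optimal value is consequently convex in the logarithms of the multipliers (Theorem 1).
- We deduce that local optima are global and that the minimum-volume solution is unique (Corollary 1).
- We characterize the smallest invariant ellipsoid of a compact family of affine maps of $\mathbb R^n$ by at most $n(n+3)/2$ pairs of contact points (Theorem 2). John's theorem is the case of constant maps.
- We give a deterministic algorithm that turns any strictly feasible solution into an exactly feasible, $(1+\varepsilon)$-optimal one (Theorem 3). It is polynomial in the dimensions, the number of ellipsoids, the number of inclusions, the bit size and $\log(1/\varepsilon)$. For switched affine systems, a common quadratic Lyapunov function provides the starting point (Corollary 2).

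**Literature Review:** Invariance conditions become linear matrix inequalities (LMIs) once their multipliers are fixed (Boyd et al., 1994, Ch. 6). For one linear system with one centered ellipsoidal disturbance there is a single multiplier, and the search over it is known to be convex for the usual criteria (Abedor et al., 1996; Nazin et al., 2007). Convexity in several multipliers is known for bounding a sum of *given* ellipsoids (Durieu et al., 2001).

With several modes, existing methods give up exactness or global optimality. Roux et al. (2012) and Allamigeon et al. (2017) use heuristics or fixed-point iterations. Yoon et al. (2019) pick the center by simulation and perform a line search. Della Rossa et al. (2023, Sec. 3.2) use a sufficient condition with one scalar shared by all modes. To our knowledge, neither convexity, uniqueness nor polynomial solvability was known for the exact problem.

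Our tools have several precedents. Up to the sign of one row, the mean used here is the geometric mean of accretive matrices (Drury, 2015; Raïssouli et al., 2017), for which the first inequality of Lemma 3(c) is known (see also Lin and Sun, 2017). Ando (2004) proved related order inequalities for indefinite inner products. The mean averages the convex combinations of two ellipsoids studied by Ros et al. (2002), and its use was suggested to us by the complex interpolation of convex sets (Słodkowski, 1986). Grundbacher and Kobos (2026) prove the sufficiency of John-type conditions through means of possibly non-concentric ellipsoids that stay inside, or around, a fixed convex body. The sufficiency part of Theorem 2 has the same strategy, but here both sides of each inclusion vary.

**Notations:** We write $\mathrm E(c,P)=\{x:(x-c)^\top P(x-c)\le1\}$ for $P\succ0$, and $\mathrm B(c,r)$ for a Euclidean ball. Volume is normalized so that $\operatorname{vol}\mathrm E(c,P)=(\det P)^{-1/2}$. Matrix norms are spectral norms. For $x\in\mathbb R^n$ and a symmetric matrix $J$ of order $n+1$, we put $\hat x=(x,1)$ and $J[x]=\hat x^\top J\hat x$. Thus $J\succeq0$ if and only if $J[x]\ge0$ for all $x$. The *matrix of* $f(x)=Ax+b$ is $F=\begin{pmatrix}A&b\\0&1\end{pmatrix}$, so that $J[f(x)]=(F^\top JF)[x]$. We set $e=(0,\dots,0,1)$ and $\Sigma=\operatorname{diag}(I,-1)$. For positive definite matrices, $P_0\#_\theta P_1=P_0^{1/2}(P_0^{-1/2}P_1P_0^{-1/2})^\theta P_0^{1/2}$.

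**Outline:** Section 2 formulates the problem. Section 3 proves its convexity and derives the geometric consequences. Section 4 contains the algorithm, its application to invariant sets, and the hardness of controller design.

## 2. Preliminary Results

### 2.1 Systems of Inclusions

Let $\mathbb L^n$ be the set of symmetric matrices $J$ such that
$$J[x]=(x-c)^\top P(x-c)-g,\qquad P\succ0,\quad g>0. \tag{1}$$
Such a matrix describes the ellipsoid $\mathcal E(J)=\{x:J[x]\le0\}$, of volume $(g^n/\det P)^{1/2}$. We call it *normalized* if $g=1$. The symbols $c,P,g$ will inherit the indices of $J$.

Every $J\in\mathbb L^n$ is invertible and has exactly one negative eigenvalue. The quadratic form of $J^{-1}$ is
$$J^{-1}(y,\eta)=y^\top P^{-1}y-(c^\top y+\eta)^2/g,\qquad (y,\eta)\in\mathbb R^n\times\mathbb R. \tag{2}$$

The ellipsoids that have the origin in their interior correspond to
$$\mathcal Q=\left\{\begin{pmatrix}P&p\\p^\top&\pi\end{pmatrix}:P\succ0,\ \pi<0\right\}.$$
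This is a convex cone of quasidefinite matrices (Vanderbei, 1995). It is closed under inversion, because the diagonal blocks of the inverse are $(P-pp^\top/\pi)^{-1}$ and $(\pi-p^\top P^{-1}p)^{-1}$.

We will use the following classical fact on contractions for indefinite forms.

**Lemma 1.** *Let $J,K$ be invertible symmetric matrices, possibly of different orders, with the same number of negative eigenvalues. For every matrix $F$ of compatible size,*
$$F^\top KF\preceq J\iff FJ^{-1}F^\top\preceq K^{-1}.$$

*Proof.* Let $\nu$ count negative eigenvalues. The two Schur complements of $\begin{pmatrix}J&F^\top\\F&K^{-1}\end{pmatrix}$ give
$$\nu(J)+\nu(K^{-1}-FJ^{-1}F^\top)=\nu(K^{-1})+\nu(J-F^\top KF).\qquad\blacksquare$$

For $J\in\mathbb L^n$ and $K\in\mathbb L^{n'}$, define $J\boxplus K\in\mathbb L^{n+n'}$ by $(J\boxplus K)[x,z]=J[x]+K[z]$.

A *system of inclusions* involves ellipsoids $\mathcal E_i=\mathcal E(J_i)\subset\mathbb R^{n_i}$, $i=1,\dots,N$. Each of them is free, or has a prescribed center, or is a level set $\mathrm E(\bar c,\bar P/\gamma)$ with only $\gamma$ unknown, or is fully prescribed. In all four cases, the admissible $J_i$ are the elements of $\mathbb L^{n_i}$ that lie in a linear subspace $\mathcal T_i$.

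The system has finitely many constraints of the following kinds.

| | Constraint | Certificate |
|---|---|---|
| (C1) | $b\in\mathcal E_j$ | $J_j[b]\le0$ |
| (C2) | $A\mathcal E_i+b\subseteq\mathcal E_j$, with $A\ne0$ | $F^\top J_jF\preceq\beta J_i$ |
| (C3) | $\mathcal E_j$ is forward invariant for $\dot x=Ax+b$ | $G^\top J_j+J_jG+\alpha J_j\preceq0$ |
| (C4) | $b+\sum_{l=1}^kA_l\mathcal E_{i_l}\subseteq\mathcal E_j$, with all $A_l\ne0$ | $F^\top J_jF\preceq\beta_1J_{i_1}\boxplus\dots\boxplus\beta_kJ_{i_k}$ |

Here $G=\begin{pmatrix}A&b\\0&0\end{pmatrix}$, and in (C4) $F$ is the matrix of $(x_1,\dots,x_k)\mapsto b+\sum_l A_lx_l$. Indices may repeat. Every constraint has its own *multipliers* $\beta,\beta_l>0$ or $\alpha\in\mathbb R$.

A *solution* is an admissible family $\mathbf J=(J_i)$ that satisfies all the certificates for some multipliers. Rescaling a matrix $J_i$ only rescales multipliers, so being a solution is a property of the ellipsoids. The *slack* of a certificate is the least eigenvalue of its right side minus its left side. A solution is *strict* if all slacks are positive.

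Certificate (C4) is the usual S-procedure for ellipsoidal or zonotopic disturbances and for interconnections. It is sufficient for the inclusion, but not always necessary. We call a system without (C4) *exact*, for the following reason.

**Lemma 2.** *Each of (C1)–(C3) holds if and only if its certificate holds for some multiplier. If all $J_i$ are normalized, the multipliers in (C2)–(C4) satisfy $\beta\le1$, $\alpha\ge0$ and $\sum_l\beta_l\le1$.*

*Proof.* The case (C1) is trivial. The case (C2) is the S-lemma (Pólik and Terlaky, 2007): if a quadratic function $q$ takes a negative value and a quadratic function $q'$ is nonpositive on $\{q\le0\}$, then $q'\le\beta q$ for some $\beta\ge0$. Here $A\ne0$ forces $\beta>0$.

The certificate of (C3) gives $J_j[x(\tau)]\le \exp(-\alpha\tau)J_j[x(0)]$ along trajectories, hence invariance. Conversely, let $\mathcal E_j$ be invariant and move its center to the origin. The derivative $2x^\top P_j(Ax+b)$ of $J_j[x]$ is nonpositive at each pair of boundary points $\pm x$. Hence $x^\top P_jAx\le0$, and the derivative is nonpositive at $\lambda x$ for all $\lambda\ge1$. The S-lemma with $q=-J_j[\cdot]$ yields the certificate.

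The bounds on the multipliers follow by evaluating the certificates at the centers. $\blacksquare$

### 2.2 An optimization approach

Given $\mathcal I\subseteq\{1,\dots,N\}$, we seek a solution that minimizes
$$V=\prod_{i\in\mathcal I}\operatorname{vol}\mathcal E_i .$$
The next assumption prevents the ellipsoids from collapsing.

**Assumption 1.** There are points $x_i$ and a radius $r>0$ such that every solution satisfies $\mathrm B(x_i,r)\subseteq\mathcal E_i$ for all $i$.

It holds as soon as the constraints force $n_i+1$ fixed, affinely independent points into each $\mathcal E_i$. Unless stated otherwise, we translate coordinates so that $x_i=0$.

Collect the numbers $-\log\beta$, $-\log\beta_l$ and $\alpha$ in a vector $s\in\mathbb R^m$. Put $\Phi(\mathbf J)=-\sum_{i\in\mathcal I}\log\det P_i$ and
$$\varphi(s)=\inf\big\{\Phi(\mathbf J):\ J_i\in\mathcal Q\cap\mathcal T_i,\ \ J_i+ee^\top\succeq0,\ \text{ the certificates hold at }s\big\}. \tag{3}$$
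For fixed $s$, this is a determinant maximization under LMIs. The condition $J_i+ee^\top\succeq0$ means $g_i\le1$. It gives $2\log V\le\Phi$, with equality for normalized solutions. Under Assumption 1 we thus have
$$\inf 2\log V=\inf_s\varphi(s).$$

The problem is not convex in the usual variables, even for one centered ellipsoid. The map $x\mapsto(0,x_1,1)$ leaves $\mathrm E(0,\operatorname{diag}p)$ invariant if and only if $p_2/p_1+p_3\le1$. This holds at $p=(10,9,0.1)$ and $(2,1,0.5)$, but not at their midpoint. In the variables $1/p_i$, the same happens with $(90,100,10)$ and $(1,2,2)$.

## 3. Main Results

### 3.1 A Geometric Mean that Preserves Inclusions

We say that $J_0,J_1\in\mathbb L^n$ *overlap* if their ellipsoids have a common interior point. In that case $H_t=(1-t)J_0+tJ_1$ belongs to $\mathbb L^n$ for all $t\in[0,1]$. For $0<\theta<1$, define
$$J_\theta=J_0\#_\theta J_1=\left(\int_0^1H_t^{-1}\,d\mu_\theta(t)\right)^{-1},\qquad d\mu_\theta=\frac{\sin\pi\theta}{\pi}\,t^{\theta-1}(1-t)^{-\theta}dt. \tag{4}$$
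The measure $\mu_\theta$ is the Beta$(\theta,1-\theta)$ distribution, whose mean is $\theta$. The substitution $\lambda=t/(1-t)$ gives
$$J_\theta^{-1}=\frac{\sin\pi\theta}{\pi}\int_0^\infty(J_0+\lambda J_1)^{-1}\lambda^{\theta-1}d\lambda. \tag{5}$$
For positive numbers $a_0,a_1$, formula (4) returns $a_0^{1-\theta}a_1^\theta$. By simultaneous diagonalization, it returns the usual geometric mean for positive definite matrices.

**Lemma 3.** *Let $J_0,J_1\in\mathbb L^n$ overlap, and let $K_0,K_1\in\mathbb L^{n'}$ overlap.*

*(a) $J_\theta$ is a well-defined element of $\mathbb L^n$, and $\mathcal E(J_0)\cap\mathcal E(J_1)\subseteq\mathcal E(J_\theta)$.*

*(b) If $a_0,a_1>0$ and $T$ is the matrix of an invertible affine map, then*
$$(a_0T^\top J_0T)\#_\theta(a_1T^\top J_1T)=a_0^{1-\theta}a_1^\theta\,T^\top J_\theta T.$$

*(c) We have $P_\theta\succeq P_0\#_\theta P_1$ and $g_\theta\le g_0^{1-\theta}g_1^\theta$. If $c_0=c_1$, both are equalities and $c_\theta=c_0$. Otherwise the second inequality is strict.*

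*(d) If $F^\top K_0F\preceq J_0$ and $F^\top K_1F\preceq J_1$, then $F^\top K_\theta F\preceq J_\theta$.*

*(e) $(J_0\boxplus K_0)\#_\theta(J_1\boxplus K_1)\preceq J_\theta\boxplus K_\theta$.*

*(f) The quotient $(J_\theta-J_0)/\theta$ has a limit as $\theta\downarrow0$.*

*Proof.* (a) Formula (4) commutes with congruences, so we may move any common interior point to the origin. Then $H_t\in\mathcal Q$ for all $t$. The cone $\mathcal Q$ is closed under averaging and inversion, so $J_\theta\in\mathcal Q$. Thus every common interior point lies in $\mathcal E(J_\theta)$. Such points are dense in the intersection.

(b) The factor $T$ is handled as in (a). For the scalars, substitute $\lambda'=\lambda a_1/a_0$ in (5).

(c) By (2),
$$y^\top P_\theta^{-1}y=\max_\eta J_\theta^{-1}(y,\eta)\le\int\max_\eta H_t^{-1}(y,\eta)\,d\mu_\theta=\int y^\top\big((1-t)P_0+tP_1\big)^{-1}y\,d\mu_\theta .$$
The last integral equals $y^\top(P_0\#_\theta P_1)^{-1}y$, which proves the first inequality.

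Taking $(y,\eta)=(0,1)$ in (2) gives $1/g_\theta=\int d\mu_\theta/g(H_t)$, where
$$g(H_t)=-\min_xH_t[x]\le(1-t)g_0+tg_1 .$$
For $0<t<1$, this is strict unless $c_0=c_1$. The second inequality follows. If $c_0=c_1$, we move this point to the origin, and all the matrices in (4) become block diagonal.

(d) Let $H'_t=(1-t)K_0+tK_1$. Then $F^\top H_t'F\preceq H_t$, so Lemma 1 gives $FH_t^{-1}F^\top\preceq (H_t')^{-1}$. Integrating, we get $FJ_\theta^{-1}F^\top\preceq K_\theta^{-1}$. By (a), Lemma 1 applies again and gives the claim.

(e) The minimum of $a^2/g+a'^2/g'$ subject to $a+a'=w$ is $w^2/(g+g')$. Hence (2) gives
$$(J\boxplus K)^{-1}(y,z,\eta)=\max_\xi\big\{J^{-1}(y,\xi)+K^{-1}(z,\eta-\xi)\big\}.$$
An integral of maxima is at least the maximum of the integrals. Therefore
$$\int(H_t\boxplus H_t')^{-1}d\mu_\theta\succeq(J_\theta\boxplus K_\theta)^{-1},$$
and Lemma 1 with $F=I$ concludes.

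(f) Since $H_t^{-1}-J_0^{-1}=O(t)$, dominated convergence shows that $(J_\theta^{-1}-J_0^{-1})/\theta$ tends to $\int_0^1(H_t^{-1}-J_0^{-1})\,dt/t$. Inversion is smooth, so the claim follows. $\blacksquare$

For fixed $\theta$, the mean is smooth on the open set of overlapping pairs. By (4), its derivative in the direction $(S_0,S_1)$ is
$$D_\theta(S_0,S_1)=J_\theta\left(\int_0^1H_t^{-1}\big((1-t)S_0+tS_1\big)H_t^{-1}\,d\mu_\theta\right)J_\theta. \tag{6}$$

We can now state the main theorem.

**Theorem 1.** *Let $\mathbf J_0$ and $\mathbf J_1$ be solutions of a system of inclusions, with multiplier vectors $s_0$ and $s_1$. Suppose that $J_{i,0}$ and $J_{i,1}$ overlap for every $i$. Then the matrices $J_{i,\theta}=J_{i,0}\#_\theta J_{i,1}$ form a solution with multiplier vector $(1-\theta)s_0+\theta s_1$, and*
$$\operatorname{vol}\mathcal E_{i,\theta}\le(\operatorname{vol}\mathcal E_{i,0})^{1-\theta}(\operatorname{vol}\mathcal E_{i,1})^\theta , \tag{7}$$
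*with equality only if $c_{i,0}=c_{i,1}$. Under Assumption 1, the function $\varphi$ in (3) is convex on $\mathbb R^m$.*

*Proof.* The four types of ellipsoids are preserved by Lemma 3(b,c), and (7) follows from Lemma 3(c). We check the certificates one at a time. Certificate (C1) follows from Lemma 3(a).

For (C4), which contains (C2) as the case $k=1$, parts (d), (e) and (b) give in turn
$$F^\top J_{j,\theta}F\preceq\Big(\boxplus_l\,\beta_{l,0}J_{i_l,0}\Big)\#_\theta\Big(\boxplus_l\,\beta_{l,1}J_{i_l,1}\Big)\preceq\boxplus_l\ \beta_{l,0}^{1-\theta}\beta_{l,1}^\theta\,J_{i_l,\theta}.$$

For (C3), drop the index $j$ and let $\alpha_\theta=(1-\theta)\alpha_0+\theta\alpha_1$. For $k\in\{0,\theta,1\}$, set
$$J_k(\tau)=\exp(\alpha_k\tau)\exp(\tau G)^\top J_k\exp(\tau G),\qquad S_k=-(G^\top J_k+J_kG+\alpha_kJ_k).$$
By Lemma 3(b), $J_0(\tau)\#_\theta J_1(\tau)=J_\theta(\tau)$. Differentiating at $\tau=0$ gives
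$$S_\theta=D_\theta(S_0,S_1). \tag{8}$$
Since $S_0,S_1\succeq0$, formula (6) shows that $S_\theta\succeq0$.

Finally, let $\mathbf J_0,\mathbf J_1$ be feasible in (3) at $s_0,s_1$. They overlap at the origin. Their mean lies in $\mathcal Q$, and Lemma 3(c) gives $g_{i,\theta}\le1$ and $\Phi(\mathbf J_\theta)\le(1-\theta)\Phi(\mathbf J_0)+\theta\Phi(\mathbf J_1)$. Hence $\varphi$ is convex. $\blacksquare$

The mean of normalized matrices with different centers is not normalized. This is why (3) asks for $g_i\le1$ instead of $g_i=1$.

**Remark 1.** The argument extends to other signatures. Matrices $A_1,\dots,A_m$ are *$p$-dominant* with rates $\gamma_k>0$ if $A_k^\top JA_k\prec\gamma_k^2J$ for one invertible $J$ with $p$ negative eigenvalues. The test of Berger et al. (2018) takes these rates as given. The feasible vectors $(\log\gamma_k)$ in fact form a convex set.

Indeed, by Stein's inertia theorem, every feasible $J$ is negative definite on the invariant subspace of the $p$ eigenvalues of $A_1$ of largest modulus, and positive definite on the complementary invariant subspace. Any two feasible matrices are therefore quasidefinite in a common basis. So (4) is defined and has the same signature, and the proofs of Lemma 3(b,d) apply unchanged. Strict inequalities are preserved, because (6) shows that the mean is strictly increasing. $\triangle$

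### 3.2 Consequences of Theorem 1

We first extend the uniqueness of the Löwner–John ellipsoid to systems of inclusions.

**Corollary 1.** *Under Assumption 1, every local minimizer of $V$ is global. If moreover the system is exact and solvable, and $\mathcal I$ contains every ellipsoid that is not fully prescribed, then exactly one family of ellipsoids minimizes $V$.*

*Proof.* If a solution $\mathbf J_1$ is better than $\mathbf J_0$, then so is $\mathbf J_\theta$ by (7). Since $\mathbf J_\theta\to\mathbf J_0$ as $\theta\downarrow0$, the solution $\mathbf J_0$ is not a local minimizer.

For the second claim, a minimizer exists because the constraints are closed, and ellipsoids of bounded volume that contain a fixed ball form a compact set.

Suppose that there are two distinct minimizers. By the equality case of (7), they have the same centers. Move each center to the origin and normalize, so that $J_{i,k}=\operatorname{diag}(P_{i,k},-1)$ for $k=0,1$. By Theorem 1 and Lemma 3(c), the matrices $\bar P_i=P_{i,0}\#_{1/2}P_{i,1}$ also define a minimizer. Put
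$$P_i(\delta)=(1-\delta)\bar P_i+\delta\,(P_{i,0}+P_{i,1})/2 .$$
The arithmetic mean dominates the geometric mean, and differs from it unless $P_{i,0}=P_{i,1}$. Hence these matrices give a strictly smaller $V$ when $\delta>0$. We obtain a contradiction by showing that they form a solution for small $\delta$.

The subspaces $\mathcal T_i$ and the constraints (C1) are respected by linearity. So is any certificate whose multiplier is the same in both minimizers, since it is then one fixed LMI satisfied by all three solutions.

Consider (C2) with $\beta_0\ne\beta_1$. With $W=(A\ \ b)$, its certificates read
$$W^\top P_{j,k}W\preceq\operatorname{diag}(\beta_kP_{i,k},\,1-\beta_k),\qquad k=0,1.$$
The geometric mean of positive semidefinite matrices is monotone and satisfies $W^\top(X\#_{1/2}Y)W\preceq(W^\top XW)\#_{1/2}(W^\top YW)$ (Kubo and Ando, 1980). Hence $x^\top\bar P_ix\le1$ implies
$$(Ax+b)^\top\bar P_j(Ax+b)\le\sqrt{\beta_0\beta_1}+\sqrt{(1-\beta_0)(1-\beta_1)}<1. \tag{9}$$
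The inclusion is therefore strict at $\delta=0$, and it persists for small $\delta$.

Consider finally (C3) with $\alpha_0\ne\alpha_1$. The time-$\tau$ flow satisfies (C2) with $\beta_k=\exp(-\alpha_k\tau)$. The bound in (9) is then
$$1-\tfrac\tau2\big(\sqrt{\alpha_0}-\sqrt{\alpha_1}\big)^2+o(\tau).$$
So the vector field points strictly inward on the boundary of $\mathrm E(0,\bar P_j)$, and this also persists for small $\delta$. There are finitely many constraints, so the proof is complete. $\blacksquare$

Our next two theorems need a quantitative form of Theorem 1: moving toward a strict solution creates slack at a linear rate. For $M\ge2$, consider the convex set
$$\mathcal Q_M=\{J:\ \|J\|\le M,\ P\succeq I/M,\ J[0]\le-1/M\}.$$

**Lemma 4.** *In Theorem 1, suppose that all $J_{i,0},J_{i,1}$ lie in $\mathcal Q_M$ and that all multipliers of (C2) and (C4) lie in $[1/M,M]$. Suppose also that the quantities $\|F\|$, $\|\hat b\|$ and $k$ in the constraints are at most $M$. If every slack of $\mathbf J_1$ is at least $1/M$, then every slack of $\mathbf J_\theta$ is at least $\theta M^{-13}$.*

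*Proof.* For $J\in\mathcal Q_M$ and $z=(x,\xi)$, we have $z^\top\Sigma Jz=x^\top Px-J[0]\xi^2\ge\|z\|^2/M$. Hence $\|J^{-1}\|\le M$. For a pair in $\mathcal Q_M$, formula (4) then gives $\|J_\theta^{-1}\|\le M$. Thus $J_\theta^2\succeq M^{-2}I$, and also $H_t^{-2}\succeq M^{-2}I$. Since $\int t\,d\mu_\theta=\theta$, formula (6) yields
$$S_0\succeq0,\ \ S_1\succeq\sigma I\succeq 0\quad\Longrightarrow\quad D_\theta(S_0,S_1)\succeq\theta\sigma M^{-4}I. \tag{10}$$
Together with (8), this settles (C3).

Now let $\sigma=M^{-4}$ and $\kappa=\theta\sigma(2M)^{-4}\ge\theta M^{-12}$. The segment from $J_1-\sigma I$ to $J_1+\sigma I$ lies in $\mathcal Q_{2M}$. Integrating (10) along it gives
$$J_0\#_\theta(J_1+\sigma I)\succeq J_\theta+\kappa I,\qquad J_0\#_\theta(J_1-\sigma I)\preceq J_\theta-\kappa I. \tag{11}$$

A certificate (C1) for $\mathbf J_1$ remains valid when $J_{j,1}$ is replaced by $J_{j,1}+\sigma I$. Lemma 3(a) and (11) then give $J_{j,\theta}[b]\le-\kappa$.

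A certificate (C2) or (C4) for $\mathbf J_1$ remains valid when each $J_{i_l,1}$ on its right side is replaced by $J_{i_l,1}-\sigma I$, because this costs at most $\sigma kM\le1/M$ of slack. Apply the argument of Theorem 1 to the modified certificate, and then use (11). We obtain
$$F^\top J_{j,\theta}F\preceq\boxplus_l\ \beta_{l,0}^{1-\theta}\beta_{l,1}^\theta\,(J_{i_l,\theta}-\kappa I).$$
The slack is therefore at least $\kappa/M$. $\blacksquare$

We now show that contact points certify global optimality. Let $\mathcal F$ be a nonempty compact set of affine maps of $\mathbb R^n$. It may be infinite, so arbitrary compact disturbance sets are covered without conservatism. An ellipsoid $\mathcal E$ is *invariant* if $f(\mathcal E)\subseteq\mathcal E$ for all $f\in\mathcal F$, and *strictly invariant* if $f(\mathcal E)\subset\operatorname{int}\mathcal E$ for all $f\in\mathcal F$.

After an affine change of variables, a given invariant ellipsoid is $\mathrm B(0,1)$. A *contact* is then a pair $(f,u)$, with $f(x)=Ax+b$ in $\mathcal F$, such that $u$ and $v=f(u)$ are both unit vectors. Its *gain* is $\beta=v^\top Au$.

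**Theorem 2.** *Suppose that $\mathcal F$ has a strictly invariant ellipsoid and leaves no proper affine subspace invariant. Then it has a unique invariant ellipsoid of minimum volume. If $\mathrm B(0,1)$ is invariant, it is this ellipsoid if and only if there are contacts $(f_k,u_k)$ and weights $\lambda_k>0$, at most $n(n+3)/2$ in number, such that*
$$\sum_k\lambda_k\big(v_kv_k^\top-\beta_ku_ku_k^\top\big)=I,\qquad\sum_k\lambda_k\big(v_k-\beta_ku_k\big)=0. \tag{12}$$

*Proof.* Each $f\in\mathcal F$ is a strict contraction in the norm given by a strictly invariant ellipsoid, so its fixed point lies in every invariant ellipsoid. The intersection of all invariant ellipsoids is thus a nonempty invariant convex set. Its affine hull is invariant, so it contains a full-dimensional simplex $\Delta$. In particular, all invariant ellipsoids overlap, and a minimizer exists.

Assume that $\mathrm B(0,1)=\mathcal E(\Sigma)$ is invariant, and let $(f,u)$ be a contact. If $f$ is not constant and $\beta_0$ is a multiplier for it, the nonnegative function $\beta_0\Sigma[x]-\Sigma[f(x)]$ vanishes at $u$. So does its gradient, which gives
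$$A^\top v=\beta u\quad\text{and}\quad\beta_0=\beta. \tag{13}$$
If $f$ is constant, the first identity holds with $\beta=0$.

For a symmetric $X$ with leading $n\times n$ block $X_{11}$, define
$$L_{f,u}(X)=X[v]-\beta X[u],\qquad L(X)=\operatorname{tr}X_{11}+nX[0].$$
The derivative of $2\log\operatorname{vol}\mathcal E(J)=n\log g-\log\det P$ at $\Sigma$ in the direction $X$ is $-L(X)$. The trace of the first identity in (12) is $\sum_k\lambda_k(1-\beta_k)=n$. Hence (12) is equivalent to $L=\sum_k\lambda_kL_{f_k,u_k}$.

*Sufficiency.* Suppose that (12) holds. Let $\mathcal E(J_1)$ contain $\Delta$ and be invariant under the maps $f_k$. Put $J_\theta=\Sigma\#_\theta J_1$ and $X=\lim_{\theta\downarrow0}(J_\theta-\Sigma)/\theta$. By Theorem 1 and (13),
$$J_\theta[v_k]\le\beta_{k,\theta}\,J_\theta[u_k],\qquad\text{where }\beta_{k,\theta}\to\beta_k\text{ as }\theta\downarrow0. \tag{14}$$
For a constant map, this is (C1), with $\beta_{k,\theta}=0$. Dividing by $\theta$ and letting $\theta\downarrow0$ gives $L_{f_k,u_k}(X)\le0$, so $L(X)\le0$. By (7),
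$$2\log\operatorname{vol}\mathcal E(J_1)\ge\lim_{\theta\downarrow0}\frac{2\log\operatorname{vol}\mathcal E(J_\theta)}{\theta}=-L(X)\ge0 .$$
Thus the unit ball is optimal.

*Necessity.* Suppose that the unit ball is optimal. Perform the same construction with a strictly invariant $\mathcal E(J_1)$, and call the resulting direction $X^\circ$. Each $f\in\mathcal F$ has a certificate with positive slack for $J_1$. This is clear for constant maps, and otherwise follows from the S-lemma applied to $F^\top J_1F+\sigma I$ with small $\sigma>0$. Apply Lemma 4 to this single constraint, after moving a common interior point to the origin. The two sides of (14) then differ by at least a positive multiple of $\theta$. Hence $L_{f,u}(X^\circ)<0$ at every contact.

Next, let $X$ be any direction with $L_{f,u}(X)<0$ at every contact. For small $\delta$, write $\mathcal E(\Sigma+\delta X)=T_\delta(\mathrm B(0,1))$, where the affine map $T_\delta$ is smooth in $\delta$ and $T_0$ is the identity. For a unit vector $u$, differentiating $(\Sigma+\delta X)[T_\delta u]=0$ gives $2u^\top\dot T_0(u)=-X[u]$. The function
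$$\psi(\delta,f,u)=(\Sigma+\delta X)[f(T_\delta u)]$$
is nonpositive at $\delta=0$, where it vanishes exactly at the contacts. At a contact, (13) gives
$$\partial_\delta\psi=X[v]+2v^\top A\,\dot T_0(u)=L_{f,u}(X)<0 .$$
By compactness, $\psi<0$ for all $f$, all unit $u$ and all small $\delta>0$. So $\mathcal E(\Sigma+\delta X)$ is invariant, and optimality forces $L(X)\le0$.

Adding a small multiple of $X^\circ$ shows that $L(X)\le0$ whenever all $L_{f,u}(X)\le0$. By separation, $L$ lies in the closure of the convex cone generated by the functionals $L_{f,u}$. This cone is closed, since its generators form a compact set and are negative at $X^\circ$. They all vanish at $\Sigma$, so they span a space of dimension at most $n(n+3)/2$. Carathéodory's theorem now gives (12).

*Uniqueness.* Normalize one minimizer to $\mathrm B(0,1)$ and take contacts satisfying (12). Consider the finite exact system that asks for invariance under the maps $f_k$ and for containment of the vertices of $\Delta$. The sufficiency argument shows that $\mathrm B(0,1)$ is optimal for this system. Any other minimizer for $\mathcal F$ solves the system with the same volume, and so equals $\mathrm B(0,1)$ by Corollary 1. $\blacksquare$

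If $\mathcal F$ consists of the constant maps onto the points of a convex body, all gains vanish. Then (12) is the condition of John (1948) for the smallest enclosing ellipsoid; see Ball (1992) for its sufficiency.

## 4. A Polynomial-Time Method

### 4.1 Implementation details

We minimize over the multipliers in an outer convex program and solve LMIs in an inner one. Some care is needed, because the inner problems can only be solved reliably when they have interior points. Lemma 4 provides these points.

**Theorem 3.** *Consider a system of inclusions with rational data that satisfies Assumption 1 with given rational $x_i$ and $r$. Suppose that a rational strict solution is given, together with its rational multipliers. For rational $R>0$ and $\varepsilon\in(0,1)$, Algorithm 1 below returns rational matrices and multipliers that satisfy all certificates exactly, and such that*
$$V\le(1+\varepsilon)\,V'$$
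*for the value $V'$ of every solution whose semi-axes are at most $R$. The algorithm is deterministic, and its bit complexity is polynomial in the input length and $\log(1/\varepsilon)$.*

*If $\mathcal I$ contains every ellipsoid that is not fully prescribed, the restriction on the semi-axes can be dropped.*

We use two results from Grötschel et al. (1988, Secs. 3.2 and 4.3). For a convex body $\mathcal K$, write $\mathcal K_{-\delta}=\{z:\mathrm B(z,\delta)\subseteq\mathcal K\}$.

- **(G1)** Let a convex set lie in a known ball and have a polynomial-time separation oracle. Given $\rho>0$, one can in polynomial time either find a point of the set or conclude that it contains no ball of radius $\rho$.
- **(G2)** Let $\mathcal K$ contain a known ball and lie in a known ball. Suppose that an oracle, given $z$ and $\delta$, correctly asserts either $\operatorname{dist}(z,\mathcal K)\le\delta$ or $z\notin\mathcal K_{-\delta}$. Given a linear function and $\eta>0$, one can find in oracle-polynomial time a point within $\eta$ of $\mathcal K$ whose value exceeds the minimum over $\mathcal K_{-\eta}$ by at most $\eta$.

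Rescale the strict solution $\mathbf J^\circ$ so that every $g_i^\circ=1/2$, and let $s^\circ$ be its multiplier vector. Enlarge $R$ so that $P_i^\circ\succeq2R^{-2}I$, and set $z^\circ=(s^\circ,\Phi(\mathbf J^\circ)+1)$. For $z=(s,w)\in\mathbb R^{m+1}$, let $\mathcal J(z)$ be the convex set of all $\mathbf J\in\prod_i\mathcal T_i$ that satisfy the certificates at $s$ and
$$P_i\succeq R^{-2}I,\qquad J_i+ee^\top\succeq0,\qquad J_i[0]<0,\qquad\Phi(\mathbf J)\le w. \tag{15}$$
The outer program minimizes $w$ over
$$\mathcal K=\{z\in Z:\mathcal J(z)\ne\emptyset\}.$$
The proof specifies the box $Z$, a bound $D\ge1$ on its diameter, and a ball $\mathrm B(z_c,\rho)\subseteq\mathcal K$ with $\rho\le1$.

> **Algorithm 1.** Find a $(1+\varepsilon)$-optimal solution.
>
> *Subroutine* $\mathrm{Member}(z,\delta)$, for $0<\delta\le1$:
> 1. If $\mathrm B(z,\delta)\not\subseteq Z$, assert $z\notin\mathcal K_{-\delta}$ and stop.
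> 2. Choose $\tilde z=(\tilde s,\tilde w)$ within $\delta/2$ of $z$ such that the multipliers and $\exp(-\tilde w)$ are rational.
> 3. Apply (G1) to $\mathcal J(\tilde z)$. If a point is found, return it and assert $\operatorname{dist}(z,\mathcal K)\le\delta$. Otherwise assert $z\notin\mathcal K_{-\delta}$.
>
> *Main routine:*
> 1. Set $\tau=\varepsilon/(4D)$ and $\eta=\tau\rho/2$.
> 2. Minimize $w$ over $\mathcal K$ by (G2), with accuracy $\eta$ and oracle Member. Call the result $z$.
> 3. Return the matrices and multipliers found by $\mathrm{Member}((1-\tau)z+\tau z_c,\ \eta)$.

*Proof of Theorem 3.* Below, "poly" denotes a computable polynomial bound in the input length.

*Bounds.* Every element of $\mathcal J(z)$ is a solution, so its ellipsoids contain $\mathrm B(0,r)$. Adding the inequalities $J_i[x]\le0$ and $J_i[-x]\le0$ for $\|x\|=r$ gives
$$-1\le J_i[0]\le-r^2\|P_i\|\le-r^2/R^2. \tag{16}$$
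Hence the positive semidefinite matrix $J_i+ee^\top$ has trace at most $n_ir^{-2}+1$. It follows that $J_i\in\mathcal Q_M$ with $M=2^{\rm poly}$, independently of $z$. Also $\|c_i\|\le R$, because $c_i^\top P_ic_i<g_i\le1$.

Consider a normalized solution with semi-axes at most $R$. Lemma 2 and the leading blocks of the certificates give
$$\|A_l\|^2r^2/R^2\le\beta_l\le1,\qquad0\le\alpha\le2\|A\| ,$$
where (C2) is treated as a case of (C4). Its cost $\Phi$ lies between $2d\log r$ and $2d\log R$, with $d=\sum_{i\in\mathcal I}n_i$. Choose a box $Z$ with integer corners that contains all the resulting points $(s,\Phi)$, as well as $\mathrm B(z^\circ,1)$. We can do so with $D=2^{\rm poly}$ and in such a way that, throughout $Z$, the numbers $\beta_l^{\pm1}$, $|\alpha|$ and $\exp|w|$ are at most $2^{\rm poly}$. After enlarging $M$, Lemma 4 applies to $\mathbf J^\circ$ and any element of $\mathcal J(z)$ with $z\in Z$.

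*The body $\mathcal K$.* It is convex by Theorem 1 and Lemma 3(c), and it is compact by the bounds above. The family $\mathbf J^\circ$ satisfies all constraints at $z^\circ$ with margin $2^{-\rm poly}$. So $\mathcal K$ contains a ball $\mathrm B(z_c,\rho)$, where $z_c$ is a rational approximation of $z^\circ$ and $\rho=2^{-\rm poly}$. By the choice of $Z$, the minimum $w^*$ of $w$ over $\mathcal K$ is at most $2\log V'$.

*Correctness of the oracle.* The set $\mathcal J(\tilde z)$ has an exact polynomial-time separation oracle. Indeed, it is defined by rational LMIs and a rational lower bound on $\prod_{i\in\mathcal I}\det P_i$, and the gradient of $\Phi$ is rational. If a point is found, then $\tilde z\in\mathcal K$ and the assertion is correct. It remains to show that a point is found whenever $z\in\mathcal K_{-\delta}$.

In that case $\mathrm B(\tilde z,\delta/2)\subseteq\mathcal K$. Hence $\tilde z=(1-\theta)z'+\theta z^\circ$ with $\theta=\delta/(4D)$ and some $z'\in\mathcal K$. Take $\mathbf J'\in\mathcal J(z')$ and let $\mathbf J_\theta=\mathbf J'\#_\theta\mathbf J^\circ$. By Lemma 4, its certificates at $\tilde s$ have slack at least $\theta M^{-13}$. By Lemma 3(c) and (16),
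$$P_{i,\theta}\succeq2^\theta R^{-2}I,\qquad g_{i,\theta}\le2^{-\theta},\qquad J_{i,\theta}[0]\le-r^2/R^2,\qquad\Phi(\mathbf J_\theta)\le\tilde w-\theta .$$
In particular, the least eigenvalue of $J_{i,\theta}+ee^\top$ is at least $\min\{R^{-2},1-2^{-\theta}\}/(1+R)^2$. Every constraint thus holds with margin $\theta\,2^{-\rm poly}$. All of them are $2^{\rm poly}$-Lipschitz on the region $P_i\succeq R^{-2}I$. So $\mathcal J(\tilde z)$ contains a ball of radius $\delta\,2^{-\rm poly}$ in $\prod_i\mathcal T_i$. With this radius, (G1) finds a point in polynomial time.

*Accuracy.* The set $\mathcal K_{-\eta}$ contains $(1-\tau/2)\mathcal K+(\tau/2)z_c$. Hence the last coordinate of the point $z$ returned by (G2) is at most $w^*+\tau D/2+\eta$. Since $\operatorname{dist}(z,\mathcal K)\le\eta$ and $\tau\rho=2\eta$, the point $(1-\tau)z+\tau z_c$ lies in $\mathcal K_{-\eta}$. The final call to Member therefore returns a solution, and it satisfies
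$$2\log V\le\Phi\le w^*+\tau D/2+\eta+\tau(D+\eta)+\eta/2\le w^*+\varepsilon .$$
Thus $V\le\exp(\varepsilon/2)V'\le(1+\varepsilon)V'$.

For the last claim, recall that all semi-axes are at least $r$. In a solution whose value is at most the value $V^\circ$ of the strict solution, the ellipsoids indexed by $\mathcal I$ therefore have semi-axes at most $V^\circ r^{1-d}$. The other ellipsoids are known. So some $R=2^{\rm poly}$ imposes no restriction. $\blacksquare$

### 4.2 Applications in Control Theory

Consider a switched affine system under arbitrary switching,
$$x^+=A_kx+b_k\qquad\text{or}\qquad\dot x=A_kx+b_k,\qquad k\in\{1,\dots,m\}. \tag{17}$$
A linear system with a disturbance term $Hw$, where $w\in\operatorname{co}\{w_1,\dots,w_m\}$, has the same invariant ellipsoids as (17) with $A_k=A$ and $b_k=Hw_k$. This is the setting of Calbert et al. (2022, Sec. 4.3), where the center and the shape are fixed beforehand. We can now optimize both.

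**Corollary 2.** *Let (17) have rational data and no proper affine subspace that is invariant under all modes. Let a rational $P\succ0$ be given with $A_k^\top PA_k\prec P$ for all $k$, or $A_k^\top P+PA_k\prec0$ in continuous time. Then (17) has a unique invariant ellipsoid of minimum volume. In time polynomial in the input length and $\log(1/\varepsilon)$, one can compute:*

1. *an invariant ellipsoid whose volume is at most $1+\varepsilon$ times the minimum;*
2. *for rational $\bar c$ and $\bar P\succ0$, an invariant ellipsoid contained in $\mathrm E(\bar c,\bar P/\gamma)$, where $\gamma$ is at most $1+\varepsilon$ times the least value for which one exists.*

*Proof.* Each mode gives a constraint (C1), (C2) or (C3), so the system of inclusions is exact.

We first verify Assumption 1. In discrete time, let $f_k(x)=A_kx+b_k$. In continuous time, let $f_k(x)=(I-A_k)^{-1}(x+b_k)$. The latter point is the average, with weight $\exp(-\tau)$, of the trajectory of mode $k$ that starts at $x$. So $f_k$ preserves every invariant ellipsoid. An affine subspace invariant under this $f_k$ is also invariant under its inverse $y\mapsto y-(A_ky+b_k)$, and hence under the flow.

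In both cases, the fixed point of the contraction $f_1$ lies in every invariant ellipsoid. Start a list with this point. As long as the list does not affinely span $\mathbb R^n$, some $f_k$ maps one of its points outside its affine hull, and we append that image. After $n$ steps we have a simplex of polynomial bit size that lies in every invariant ellipsoid. It provides $x_1$ and $r$.

To obtain a strict solution, choose $0<\beta<1$ with $A_k^\top PA_k\prec\beta P$ for all $k$, or $\alpha>0$ with $A_k^\top P+PA_k+\alpha P\prec0$. By a Schur complement, $J^\circ=\operatorname{diag}(P/h,-1)$ is strict for large $h$. All these numbers can be chosen with polynomial bit size. Corollary 1 and Theorem 3 give uniqueness and item 1.

For item 2, add the unknown level set $\mathcal E_2=\mathrm E(\bar c,\bar P/\gamma)$ and the constraint $\mathcal E_1\subseteq\mathcal E_2$, and take $\mathcal I=\{2\}$. With multiplier $1/2$, the new certificate is strict for some large $\gamma^\circ$ of polynomial bit size. Let $R$ bound the semi-axes of $\mathrm E(\bar c,\bar P/\gamma^\circ)$. Since $\operatorname{vol}\mathcal E_2$ is proportional to $\gamma^{n/2}$, Theorem 3 with accuracy $\varepsilon/3$ concludes. $\blacksquare$

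The gain over a line search on one shared multiplier is unbounded, already for $n=1$. Consider the modes $x\mapsto ax$ and $x\mapsto(x\pm1)/2$, with $0<a<1$. The optimal invariant interval is $[-1,1]$. A shared multiplier must satisfy $\beta\ge a^2$. One of the last two modes moves the center of any interval by at least $1/2$. Evaluating its certificate at that center shows that the half-length must be at least $1/(2\sqrt{1-a^2})$, which diverges as $a\to1$.

### 4.3 Unknown controllers

The results above apply to closed loops with given affine controllers. Unless $\mathrm P=\mathrm{NP}$, they do not extend to the design of these controllers. For modes $x^+=A_kx+B_ku+b_k$, call $\mathcal E$ *controlled invariant* if, for each $k$ and each $x\in\mathcal E$, some input $u$ gives $x^+\in\mathcal E$.

**Proposition 1.** *It is NP-hard to approximate the least volume of a controlled invariant ellipsoid within a factor $2^n$. This holds for scalar inputs, with the pairs $(A_k,b_k)$ satisfying the hypotheses of Corollary 2, and whether or not $u$ must be affine in $x$.*

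*Proof.* Take a graph on $\{1,\dots,n-1\}$ whose minimum vertex cover has size $\nu$. Let $e_0,\dots,e_{n-1}$ be the standard basis of $\mathbb R^n$, and let $\Lambda=32^n$. We use the uncontrolled modes $x^+=\pm e_i$ and $x^+=x_ie_i/2$ for all $i$, and the mode
$$x^+=\Lambda x_0e_i+u\,(e_j-e_i)$$
for each edge $\{i,j\}$. The hypotheses of Corollary 2 hold with $P=\operatorname{diag}(4\Lambda^2,1,\dots,1)$.

Given a minimum cover, take the centered, axis-aligned ellipsoid with semi-axes $\Lambda$ on the cover and $1$ elsewhere. It is controlled invariant with the inputs $u=0$ or $u=\Lambda x_0$, and its volume is $\Lambda^\nu$.

Conversely, let $\mathrm E(c,P')$ be controlled invariant. It contains all $\pm e_i$, and hence the origin. For each edge $\{i,j\}$ it contains a successor $y$ of $e_0$, which satisfies $y_i+y_j=\Lambda$. It then also contains $y_ie_i/2$ and $y_je_j/2$. So it contains points $t_ie_i$ with $|t_i|\ge1$ for all $i$, and with $|t_i|\ge\Lambda/4$ on a vertex cover. Since it contains the origin, $t_i^2P'_{ii}\le4$. Hadamard's inequality gives
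$$\operatorname{vol}\mathrm E(c,P')\ge\prod_i|t_i|/2\ge8^{-n}\Lambda^\nu .$$
As $\Lambda>16^n$, an approximation within a factor $2^n$ determines $\nu$. $\blacksquare$

## 5. Conclusion and Future Work

Finding optimal ellipsoids under affine inclusions is a convex problem along the mean (4), even though centers, shapes and multipliers are all unknown. This gives a unique optimum for exact systems, a finite optimality certificate for invariant ellipsoids, and a polynomial-time algorithm.

Algorithm 1 is built on the ellipsoid method. It establishes the complexity bound, but we have not implemented it, and a practical method for minimizing $\varphi$ remains to be developed. For Minkowski sums, it optimizes the certificate (C4) and not the exact inclusion. State-dependent guards are not covered either, and it would be useful to know which of them preserve the convexity.
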